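# The Price of Pairwise Reachabilities in Model-Independent Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization (IM) asks for $K$ seed users from whom a diffusion spreads furthest. To avoid committing to a diffusion model, Vaswani et al. (2017) describe a network by its *pairwise reachabilities*, the probabilities that one seed reaches one target. Their surrogate objective is guaranteed to capture a $1/K$ fraction of the optimal spread. We determine what this parametrization can achieve in the two standard diffusion models. For the linear threshold model on any directed graph, we give a surrogate that is within a factor $e$ of the spread of every seed set, and show that this constant is sharp for it. For the independent cascade model, we construct networks with exactly the same pairwise reachabilities on which no algorithm can beat $1/K$. The separation persists in online learning with linear generalization. One polynomial-time, model-independent algorithm competes with a constant fraction of the optimum under linear thresholds and with a $1/K$ fraction under independent cascades. Its regret per node depends only logarithmically on the size of the network. Under independent cascades, no algorithm has such a guarantee for a larger fraction.

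## 1 Introduction

In viral marketing, a marketer gives a product to a few *seed* users and relies on word of mouth to reach the rest of a social network. Choosing $K$ seeds to maximize the expected number of users reached is the *influence maximization* (IM) problem. It has a $(1-1/e)$-approximation, up to sampling error, under the independent cascade (IC) and linear threshold (LT) models, provided that the model and its parameters are known (Kempe et al., 2003).

A marketer seldom has this knowledge. Vaswani et al. (2017) therefore proposed to work with *pairwise reachabilities*: for each pair $(u,v)$, the probability that seeding $u$ alone influences $v$. These numbers are defined for every diffusion model, can be estimated without activation times, and can be predicted from features. The difficulty is to pass from single seeds to seed sets. Their surrogate objective does this with an approximation factor $\rho\ge 1/K$, and the same factor scales the benchmark in their regret bound. Their experiments found $\rho\ge 0.55$.

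This leaves open whether the factor $K$ is lost by the surrogate or by the parametrization itself. With arbitrarily correlated edges the loss is unavoidable, since the probabilities of $K$ events fix the probability of their union only within a factor $K$. But the IC and LT models have no more parameters than there are reachabilities, so one could hope that nothing is lost.

We show that the two models lie at opposite extremes (Section 3). Under LT, pairwise reachabilities determine the influence of every seed set on every target within a factor $e$. This holds for all directed graphs, weights and budgets. Under IC, the guarantee $1/K$ cannot be improved, even with exact reachabilities, a known graph and unlimited computation.

We then turn to IM semi-bandits (Section 4). We give a model-independent algorithm (Section 5) and prove upper and lower bounds on its setting (Section 6). The table lists the worst-case fractions of the optimal spread.

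| | Vaswani et al. (2017) | This paper |
|---|---|---|
| LT, surrogate objective | $1/K$ | $1/e$ |
| LT, polynomial time, offline or online | $(1-1/e)/K$ | $1/(2e+1)$ |
| IC, surrogate objective | $1/K$ | $1/K$ is optimal |
| IC, polynomial time, offline or online | $(1-1/e)/K$ | $1/K$, optimal in the sense of Theorems 2 and 4 |

## 2 Influence Maximization

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n\ge2$ nodes. A diffusion model specifies the random set of nodes influenced by each seed set $S$, which includes $S$. Let $F(S,v)$ be the probability that $v$ is influenced, and let $F(S)=\sum_vF(S,v)$ be the *spread*. The pairwise reachabilities are $p^*_{u,v}=F(\{u\},v)$, so $p^*_{u,u}=1$.

The feasible seed sets form a collection $\mathcal C$ of sets of size at most $K\le n$. Unless stated otherwise, $\mathcal C$ contains all such sets. We write $S^*$ for an optimal set and $F^*=F(S^*)$. A model is *submodular* if $F$ is monotone and submodular with $F(\emptyset)=0$. Both models below are submodular, and we use their live-edge descriptions (Kempe et al., 2003).

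**Independent cascade.** Each edge is live independently, with its own probability. The influenced nodes are those reachable from $S$ along live edges.

**Linear threshold.** The edges have weights $w_{u,v}\ge0$ with $\sum_uw_{u,v}\le1$. Each node $v$ independently chooses a *pointer* $\pi(v)$. It equals $u$ with probability $w_{u,v}$ and equals $\bot$ with the remaining probability. The *trail* of $v$ is the sequence
$$X_0=v,\quad X_1=\pi(X_0),\quad\dots,\quad X_\ell,$$
which ends as soon as $\pi(X_\ell)$ is $\bot$ or an earlier node. Node $v$ is influenced exactly when its trail meets $S$.

## 3 Surrogate Objective

The surrogate of Vaswani et al. (2017) is $f(S,p)=\sum_v\max_{u\in S}p_{u,v}$. It can lose a factor $K$ under LT. Suppose that each of $N$ targets points to a uniformly random one of $K$ sources. Then $F^*=N+K$, whereas $f(S,p^*)\le N/K+K$ for every feasible $S$. If we add $K-1$ isolated edges of weight one, the maximizer of $f$ spends $K-1$ seeds on them, and its true spread is only $N/K+2K-1$.

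### 3.1 The Capacity Surrogate

The function $f$ does not use the reachabilities *between* seeds to measure their overlap. We use them to discount redundant seeds. For a vector of masses $\mu\in\mathbb R_{\ge0}^{\mathcal V}$, define its *potential*
$$\phi_\mu(v)=\sum_{u}\mu_u\,p^*_{u,v}.$$
The *capacity surrogate* is the value of a linear program:
$$g(S,p^*)=\max\Big\{\sum_v\phi_\mu(v)\;:\;\mu\ge0,\ \ \mu=0\text{ outside }S,\ \ \phi_\mu(v)\le1\text{ for all }v\Big\}.$$
The following theorem is proved in Appendix A.

**Theorem 1.** *Consider any LT model on any directed graph, and any nonempty $S\subseteq\mathcal V$.*

1. *The linear system*
$$\sum_{u\in S}\mu_u\,p^*_{u,s}=1\qquad(s\in S)\tag{1}$$
*has a solution $\mu^S\in[0,1]^S$. Every such solution satisfies*
$$\phi_{\mu^S}(v)\le F(S,v)\le e\,\phi_{\mu^S}(v)\qquad\text{for all }v\in\mathcal V.$$
2. *$g(S,p^*)\le F(S)\le e\,g(S,p^*)$. If $\mathcal G$ is acyclic, then $g(S,p^*)=F(S)$.*
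3. *The constant $e$ cannot be lowered in either statement.*

Thus, for an arbitrary collection $\mathcal C$, maximizing $g$ gives a seed set of spread at least $F^*/e$.

On an acyclic graph the trail is a Markov chain, and part 1 reduces to the classical formula for a hitting probability as the potential of an equilibrium measure (Kemeny et al., 1976). With cycles, the trail dies when it meets its own past. A trail that arrives at a seed can then have a much shorter future than one that starts there, so the Markov argument fails. Our proof stops the trail when the potential first crosses a randomly chosen level. At that moment, every node that can block the trail has a lower potential.

### 3.2 Limits of Any Surrogate

Some loss is necessary under LT, whatever the surrogate (Appendix B).

**Proposition 1.** *There are two LT models on the same graph with the same pairwise reachabilities and different spread functions $F$.*

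Under IC, the loss is as large as it can be (Appendix C).

**Theorem 2.** *For every $K\ge2$ and $\varepsilon\in(0,1)$, there is a finite family of IC models on a common graph with $\mathrm{poly}(K/\varepsilon)$ nodes such that:*

1. *all models in the family have exactly the same pairwise reachabilities;*
2. *for every distribution over seed sets of size at most $K$, some model in the family has*
$$\mathbb E\,F(S)\le\frac{1+\varepsilon}{K}\,F^*.$$

In particular, no surrogate computed from $\mathcal G$ and $p^*$ approximates the spread of all feasible sets within a factor smaller than $K$. Every edge has positive probability in every model of the family, so knowing which edges can transmit does not help.

The proof has two steps. A nine-node network with two feedback edges hides a small amount of influence from every single seed. Two further layers amplify this amount until it dominates the spread, while keeping it hidden.

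## 4 Influence Maximization Semi-Bandits

### 4.1 Pairwise Influence Feedback

We use the protocol of Vaswani et al. (2017). In each round $t=1,\dots,T$, the agent picks $S_t\in\mathcal C$, and nature draws an independent realization of the diffusion. For each $u\in S_t$ and $v\in\mathcal V$, the agent learns whether $u$ alone would have influenced $v$ in this realization. This bit has mean $p^*_{u,v}$. The agent is not told the diffusion model.

### 4.2 Linear Generalization

In a large network, $T$ is much smaller than $n$, so most nodes are never tried as seeds. The agent must generalize across both sources and targets.

**Assumption 1.** *There are known features $x_{u,v}\in\mathbb R^d$ with $\|x_{u,v}\|_2\le1$, a known bound $\Theta$, and an unknown $\theta^*$ with $\|\theta^*\|_2\le\Theta$, such that $p^*_{u,v}=\langle\theta^*,x_{u,v}\rangle$ for all $u\ne v$.*

The model $p^*_{u,v}=\langle\theta_u^*,x_v\rangle$ of Vaswani et al. is the special case $x_{u,v}=e_u\otimes x_v$, in which the dimension is multiplied by $n$.

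### 4.3 Performance Metric

For $\kappa\in(0,1]$, the $\kappa$-scaled regret is
$$R^\kappa(T)=T\,F^*-\frac1\kappa\,\mathbb E\sum_{t=1}^TF(S_t).$$
Rewards lie in $[0,n]$. We call a regret bound *size-free* if it has the form $n\cdot\mathrm{poly}(K,d,\Theta,\log n)\cdot T^{1-a}$ for a constant $a>0$. Such a bound is informative long before the agent could try every node. We ask for the largest $\kappa$ at which a size-free bound is possible.

## 5 Algorithm

Algorithm 1 solves an optimistic relaxation of the capacity problem. It uses upper confidence bounds in the objective and lower confidence bounds in the constraints. It reserves one seed for the most promising single node and samples the others from the fractional solution. It needs only one bit of feedback per round.

---

**Algorithm 1: Diffusion-Independent Capacity UCB (`DICapUCB`)**

**Input:** budget $K$, features $x_{u,v}$, parameter $c>0$.

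Set $\Sigma_0=I_d$ and $b_0=0$. For $t=1,\dots,T$:

1. Let $\hat\theta_{t-1}=\Sigma_{t-1}^{-1}b_{t-1}$. For $u\ne v$, let $U_t(u,v)$ and $L_t(u,v)$ be the projections onto $[0,1]$ of
$$\langle\hat\theta_{t-1},x_{u,v}\rangle\pm c\,\|x_{u,v}\|_{\Sigma_{t-1}^{-1}}.$$
Set $U_t(u,u)=L_t(u,u)=1$.
2. Find $\mu\ge0$ maximizing $\sum_{u,v}\mu_uU_t(u,v)$ subject to $\sum_u\mu_u\le K$ and $\sum_u\mu_uL_t(u,v)\le1$ for all $v$.
3. Choose $a_t\in\arg\max_u\sum_vU_t(u,v)$.
4. Make $K-1$ independent draws. Each returns $u$ with probability $\mu_u/K$, and nothing with the remaining probability. Play the set $S_t$ consisting of $a_t$ and the nodes drawn.
5. Let $(u_t,v_t)$ maximize $\|x_{u,v}\|_{\Sigma_{t-1}^{-1}}$ over $u\in S_t$ and $v\ne u$. Read the feedback bit $y_t$ for this pair.
6. With $x_t=x_{u_t,v_t}$, set $\Sigma_t=\Sigma_{t-1}+x_tx_t^\top$ and $b_t=b_{t-1}+y_tx_t$.

---

## 6 Regret Bounds

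**Theorem 3.** *Suppose that Assumption 1 holds, and run `DICapUCB` with*
$$c=\tfrac12\sqrt{d\log(1+T/d)+2\log(nT)}+\Theta.$$
*Then*
$$R^\kappa(T)\le4e\,c\,Kn\sqrt{2dT\log(1+T/d)}+1\tag{2}$$

1. *with $\kappa=1/K$, under every submodular diffusion model;*
2. *with $\kappa=1/(2e+1)$, under every LT model.*

*For an arbitrary collection $\mathcal C$ of nonempty sets, replace steps 2–4 by maximizing the program of step 2 jointly over $S_t\in\mathcal C$ and $\mu$ supported on $S_t$. This variant, which need not be efficient, satisfies (2) with $\kappa=1/e$ under every LT model.*

For $\Theta=O(\sqrt d)$ the bound is $\tilde O(nKd\sqrt T)$, and the factor $n$ is just the range of the reward. The improved dependence on $n$ comes from sharing parameters across sources, as Vaswani et al. anticipated. In their feature model, with $d$-dimensional source weights of bounded norm, (2) becomes $\tilde O(n^2Kd\sqrt T)$. The main point of the theorem is that $\kappa$ is an absolute constant under LT.

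Pairwise feedback also reveals how the cascades of different seeds overlap, so Theorem 2 alone does not limit an online agent. The next theorem does.

**Theorem 4.** *For every $K\ge2$, $T\ge1$ and $\varepsilon\in(0,1)$, there is a finite family of IC models on a common graph with $n=O(K^5T^2/\varepsilon^5)$ nodes, all with the same $p^*$ and with $F^*=\Omega(\varepsilon n)$, such that the following holds. For every agent that knows the family and receives all the pairwise feedback, some model in the family has*
$$\mathbb E\sum_{t=1}^TF(S_t)\le\frac{1+\varepsilon}{K}\,T F^*.$$

These instances satisfy Assumption 1 with $d=\Theta=1$, by taking $x_{u,v}=p^*_{u,v}$. Fix $K$ and $\kappa>1/K$, and choose $\varepsilon<\kappa K-1$. Then $R^\kappa(T)=\Omega(nT)$ while $\log n=O(\log T)$. Hence, **under IC, size-free regret is attainable exactly when $\kappa\le1/K$.**

We end with a sketch of the proofs. For Theorem 3 (Appendix D), the solution of (1) for $S^*$ is feasible in step 2, so the program has value at least $F^*/e$. The constraints on the potential keep the sampled seeds from crowding onto the same trails, so sampling loses only a further constant. The remaining error is a sum of confidence widths. For Theorem 4 (Appendix C), the network has many groups of nodes, one of which contains good seeds. The law of the feedback is the same whichever unseeded group is the good one.

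## 7 Practical Implementation

### 7.1 Feature Construction

Suppose that the nodes belong to $q$ known communities, and that the weight of each ordered pair depends only on its two communities. By symmetry, the same is true of $p^*_{u,v}$ for $u\ne v$. Indicators of community pairs then satisfy Assumption 1 exactly, with $d=q^2$ and $\Theta=q$.

### 7.2 Offline Use and Computational Complexity

A round takes $O(n^2d^2)$ operations, plus one linear program with $n$ nonnegative variables and $n+1$ constraints.

Steps 2–4 also form an offline algorithm. Given estimates of $p^*$ with entrywise error at most $\eta$, use the estimates plus and minus $\eta$ as confidence bounds. Inequality (10) in Appendix D and $F^*\ge K$ give, under LT,
$$\mathbb E\,F(S)\ge\frac{1-4en\eta}{2e+1}\,F^*.$$
The algorithm uses neither the graph nor the edge weights.

## 8 Related Work

The closest work is that of Vaswani et al. (2017), from which we take the parametrization, the feedback model and the performance metric. Other IM semi-bandit algorithms learn the parameters of a specified model. They use edge-level feedback (Chen et al., 2016; Wen et al., 2017) or node activations with time stamps (Li et al., 2020; Zhang et al., 2022).

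General submodular bandits are also model-independent. For rewards in $[0,1]$, Pasteris et al. (2024) obtain $(1-1/e)$-regret $\tilde O(\sqrt{KnT})$ for a class that contains coverage functions, and so covers IC and LT. Nikolaou and Terzi (2026) obtain $\tilde O(K\sqrt{nT})$ for all monotone submodular rewards. These results have a better constant than ours, but give no guarantee when $T\le n$. Theorem 4 shows that, under IC, knowledge of the reachabilities cannot remove the polynomial dependence on $n$.

Venkatramanan and Kumar (2010) and Goyal et al. (2011) express the LT spread through self-avoiding paths. Their formulas for a seed set require single-seed spreads in graphs from which the other seeds have been deleted. By Proposition 1, the matrix $p^*$ does not determine these.

For Markov chains, equilibrium measures and the maximum principle are classical (Kemeny et al., 1976), and Benjamini et al. (1995) estimate hitting probabilities by a capacity within a factor two. Our Lemmas 2 and 5 adapt such first-entrance arguments. The new ingredient in Theorem 1 is the reverse inequality, Lemma 3, for a walk killed by its own past. It has the form of the gluing inequality that Kozma and Nitzan (2024) proposed for bond percolation, although for trails the best constant is $e$ rather than $1$. The random level in its proof has the truncated equal-revenue distribution familiar from auction theory. Our confidence bounds are those of Abbasi-Yadkori et al. (2011).

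## 9 Conclusion

Describing a network by its pairwise reachabilities costs a constant factor under linear thresholds and a factor $K$ under independent cascades. This holds both offline and for size-free online learning. We have not determined the best constant over all LT surrogates, which lies in $(1,e]$, or the best constant attainable in polynomial time. It is also open whether the influence probabilities of pairs of seeds permit a constant-factor approximation under IC.

---

# Appendices

## A Proof of Theorem 1

Fix an LT model and $\mu\ge0$, and write $\phi=\phi_\mu$. Let $Z_v=\sum_{i=0}^\ell\mu_{X_i}$ be the mass of the trail of $v$. Since $p^*_{u,v}$ is the probability that this trail contains $u$, we have $\phi(v)=\mathbb E Z_v$.

### A.1 Restarting a Trail

For $B\subseteq\mathcal V$ and $z\notin B$, let $\phi^B(z)$ be the expected mass of the part of the trail of $z$ that precedes its first visit to $B$. This part is the whole trail if there is no visit. For $b\in B$, let $q^B(z,b)$ be the probability that the trail of $z$ visits $B$ and does so first at $b$.

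**Lemma 1.** *Condition on the trail of $v$ starting with given nodes $X_0,\dots,X_i$. Put $z=X_i$ and $B=\{X_0,\dots,X_{i-1}\}$. Then:*

*(a) the conditional expected mass of $X_i,\dots,X_\ell$ is $\phi^B(z)$, which is at most $\phi(z)$;*

*(b) for $b\in B$, the conditional probability that $\pi(X_\ell)=b$ is $q^B(z,b)$;*

*(c) $\phi(z)\le\phi^B(z)+\sum_{b\in B}q^B(z,b)\,\phi(b)$.*

*Proof.* The conditioning fixes only the pointers of the nodes in $B$. The trail of $z$, up to and including its first visit to $B$, is determined by the other pointers, so it has its unconditional law. The trail of $v$ follows the trail of $z$ until the latter ends or is about to enter $B$. This proves (a) and (b).

For (c), split the trail of $z$ at its first visit to $B$. If that visit is at $b$, then (a), applied to the trail of $z$, bounds the expected mass from $b$ onwards by $\phi(b)$. ∎

**Lemma 2 (maximum principle).** *If $\mu=0$ outside $A$ and $\phi\le a$ on $A$, then $\phi(v)\le a\,F(A,v)$ for all $v$.*

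*Proof.* The trail collects no mass before it visits $A$, which it does with probability $F(A,v)$. Apply Lemma 1(a) at the first visit. ∎

### A.2 The Reverse Inequality

**Lemma 3.** *If $\phi\ge1$ on $S$, then $F(S,v)\le e\,\phi(v)$ for all $v$. If $\mathcal G$ is also acyclic, then $F(S,v)\le\phi(v)$.*

*Proof.* Let $Y=\phi(\pi(X_\ell))$ be the potential of the node that blocks the trail of $v$, with $\phi(\bot)=0$. Fix $\lambda\in(0,1]$, and let $G_\lambda$ be the event that the trail contains a node of potential at least $\lambda$.

On $G_\lambda$, condition on the trail up to the first such node $z$, and let $B$ be the set of earlier nodes. Every node of $B$ has potential less than $\lambda$. By Lemma 1,
$$
\begin{aligned}
\lambda\le\phi(z)&\le\phi^B(z)+\sum_{b\in B}q^B(z,b)\,\phi(b)\\
&\le\mathbb E\big[Z_v+Y\,\mathbf 1\{Y<\lambda\}\ \big|\ \text{the trail up to }z\big].
\end{aligned}
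$$
Averaging over these initial segments gives
$$\mathbb E\big[(\lambda-Y\mathbf 1\{Y<\lambda\})\,\mathbf 1_{G_\lambda}\big]\le\mathbb EZ_v=\phi(v).$$
Let $H$ be the event that the trail meets $S$. Then $H\subseteq G_\lambda$, and the integrand is nonnegative. Hence
$$\mathbb E\big[(\lambda-Y\mathbf 1\{Y<\lambda\})\,\mathbf 1_H\big]\le\phi(v)\qquad\text{for every }\lambda\in(0,1].\tag{3}$$

On an acyclic graph $Y=0$, and $\lambda=1$ proves the claim. In general, let $\Lambda=\min\{1,1/(e\,U)\}$, where $U$ is uniform on $(0,1)$ and independent of the trail. Then
$$\mathbb E\Lambda=\frac1e+\int_{1/e}^1\frac{du}{eu}=\frac2e,\qquad y\,\mathbb P(\Lambda>y)\le\frac1e\quad\text{for all }y\ge0.$$
So $\mathbb E[\Lambda-y\mathbf 1\{y<\Lambda\}]\ge1/e$ for every $y\ge0$. Averaging (3) over $\lambda=\Lambda$ gives $\mathbb P(H)/e\le\phi(v)$. ∎

### A.3 Parts 1 and 2

Consider the continuous map of $[0,1]^S$ into itself whose coordinate $s$ is
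$$\max\Big\{0,\ 1-\sum_{u\in S\setminus\{s\}}\mu_u\,p^*_{u,s}\Big\}.$$
By Brouwer's theorem it has a fixed point $\mu$. Since $p^*_{s,s}=1$, we have $\phi_\mu(s)=1$ if $\mu_s>0$, and $\phi_\mu(s)\ge1$ for the other $s\in S$. Lemma 2, applied to the support of $\mu$, gives $\phi_\mu\le1$ everywhere. Therefore $\mu$ solves (1). For any nonnegative solution of (1), Lemmas 2 and 3 give the two inequalities of part 1.

By Lemma 2, every $\mu$ feasible in the definition of $g$ has $\phi_\mu(v)\le F(S,v)$. Thus $g(S,p^*)\le F(S)$. The vector $\mu^S$ is feasible, so Lemma 3 gives $g(S,p^*)\ge F(S)/e$, and $g(S,p^*)\ge F(S)$ in the acyclic case. This proves part 2.

### A.4 Part 3

Take a complete $b$-ary tree of depth $D$. Each internal node points to a uniformly random child. Each leaf points to a uniformly random one of its $D$ proper ancestors. Add $N$ further nodes that always point to the root, and let $S$ be the set of leaves.

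The trail of the root descends to a uniformly random leaf and ends there. So $F(S,\mathrm{root})=1$, and $p^*_{u,\mathrm{root}}=1/|S|$ for $u\in S$.

Let $m$ be the expected number of leaves on the trail of a leaf. That trail contains at least $j+1$ leaves if its first $j$ upward jumps go to strictly decreasing depths and, after each jump, it descends into a child other than the one containing the leaf it came from. Hence
$$m\ge\sum_{j=0}^D\binom Dj\Big(\frac{1-1/b}{D}\Big)^j=\Big(1+\frac{1-1/b}{D}\Big)^D.$$
The symmetries of the model act transitively on the leaves, so every row and column of $(p^*_{u,s})_{u,s\in S}$ sums to $m$.

Let $\mu$ be supported on $S$ with $\phi_\mu\le1$. Summing the constraints over $S$ gives $m\sum_u\mu_u\le|S|$, so $\phi_\mu(\mathrm{root})\le1/m$. Consequently $g(S,p^*)$ is at most $N/m$ plus the size of the tree, whereas $F(S)\ge N$. Let $N\to\infty$ and then $b,D\to\infty$. Both ratios tend to $e$. ∎

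## B Proof of Proposition 1

Take $\mathcal V=\mathbb Z_5$. Node $i$ points to $i+j$ with probability $w_j$ for $j=1,\dots,4$, and to $\bot$ with probability $w_0$. Let $W\subset\mathbb R^4$ be the open simplex of vectors $(w_1,\dots,w_4)$ for which all five probabilities are positive.

The reachabilities are $p^*_{i+j,i}=h_j(w)$, where $h_j$ is the total weight of the simple paths from $0$ to $j$. Write $(w_1,\dots,w_4)=(a,b,c,d)$. Listing the sixteen simple paths from $0$ to $1$ gives
$$h_1=a+(2bd+c^2)+(2abc+b^3+3cd^2)+(a^2b^2+2b^2cd+2ac^2d+d^4).$$
Multiplying the node labels by $j$ gives $h_j(w)=h_1(w_j,w_{2j},w_{3j},w_{4j})$, with indices modulo $5$.

The Jacobian matrix of $h=(h_1,\dots,h_4)$ is the identity at the origin. At $(1/3,2/3,0,0)$ it is
$$\frac1{27}\begin{pmatrix}35&40&12&36\\18&27&4&12\\45&50&27&40\\40&45&18&35\end{pmatrix},$$
with determinant $-10095/27^4$. By continuity, the determinant takes both signs in $W$. A continuous injection from a connected open subset of $\mathbb R^4$ into $\mathbb R^4$ has constant local degree, so $h$ is not injective on $W$. Choose distinct $w,w'\in W$ with $h(w)=h(w')$.

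On the other hand, the function $F(\cdot,0)$ determines $w\in W$. Indeed,
$$1-F(\mathcal V\setminus\{0\},0)=w_0,\qquad 1-F(\mathcal V\setminus\{0,j\},0)=w_0+w_j(w_0+w_{-j}).$$
Subtracting the equations for $j$ and $-j$ determines $w_j-w_{-j}$, because $w_0>0$. With this difference fixed, $w_j(w_0+w_{-j})$ is strictly increasing in $w_j$.

So the models $w$ and $w'$ disagree on $F(S,0)$ for some $S$. Add $N$ nodes that always point to $0$. The reachabilities of the two models remain equal, and their values of $F(S)$ differ for large $N$. ∎

## C Proofs of Theorems 2 and 4

We prove Theorem 4. Theorem 2 is the case $T=1$.

Our networks consist of *inner nodes* and *targets*. Targets have no outgoing edges. Each inner node $u$ has a *charge* $J_u\ge0$. If $J_u>0$, then $u$ has an edge of probability $1-e^{-J_u}$ to every target. For a set $S$ of inner nodes, let $R(S)$ be the random set of inner nodes that it reaches, and let $J(R(S))$ be their total charge. For every target $v$,
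$$1-F(S,v)=\mathbb E\,e^{-J(R(S))}.\tag{4}$$
The models in our family differ only in their charges.

### C.1 A Gadget That Hides Charge

**Lemma 4.** *For every sufficiently small $\gamma>0$, there is an IC network on nine inner nodes with two charge vectors of the same support, called heavy and light, such that:*

*(a) for every node $u$, the value $\mathbb E\,e^{-J(R(\{u\}))}$ is the same for both vectors;*

*(b) the total heavy charge is at most $11\gamma$, and it exceeds the total light charge by some $\Delta\in[\gamma/6,\gamma]$.*

*Proof.* Take four layers of sizes $2,3,2,2$. Each node in the first three layers has an edge of probability one to every node in the next layer. For $i=1,2$, the $i$-th node of layer 4 has a *feedback edge* of probability $\eta$ to the $i$-th node of layer 1.

Let $e^{-J_u}$ equal $s,z,y,1$ on layers $1,2,3,4$ respectively. Put
$$M=z^3y^2,\qquad Y_2=zy^2,\qquad Y_3=y,$$
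and define
$$I_1=Ms\,(1-\eta+\eta s),\qquad I_j=(1-\eta)Y_j+\eta Ms\quad(j=2,3).$$
Conditioning on the feedback edges, we find that $\mathbb E\,e^{-J(R(\{u\}))}$ equals:

- $I_1$, for $u$ in layer 1;
- $(1-\eta)^2Y_j+2\eta(1-\eta)Ms+\eta^2Ms^2=(1-\eta)I_j+\eta I_1$, for $u$ in layer $j\in\{2,3\}$;
- $1-\eta+\eta I_1$, for $u$ in layer 4.

For (a), it suffices to make $I_1,I_2,I_3$ agree for a heavy triple $(s,z,y)$ and a light triple $(s',z',y')$. Set
$$y=1-2\gamma,\qquad z=y'=s'=1-\gamma,\qquad z'=\frac{zy^2+\gamma}{y'^2}=1-2\gamma+O(\gamma^2).$$
Then $Y_j'-Y_j=\gamma$ for $j=2,3$. Also $M=1-7\gamma+O(\gamma^2)$ and $M'=1-8\gamma+O(\gamma^2)$, so $M'<M$.

Choose $s\in(s'M'/M,\ s')$ such that
$$(Ms-M's')^2=\gamma\,(M's'^2-Ms^2).\tag{5}$$
At the left endpoint, the left side is zero and the right side is positive. At the right endpoint, the right side is negative. So $s$ exists by the intermediate value theorem.

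Put $D=Ms-M's'>0$ and $\eta=\gamma/(\gamma+D)\in(0,1)$. Then
$$I_j-I_j'=-(1-\eta)\gamma+\eta D=0\qquad(j=2,3),$$
and by (5),
$$I_1-I_1'=(1-\eta)D-\eta D^2/\gamma=0.$$
This proves (a).

For (b), write $s=1-\tau\gamma$, where $1<\tau\le2+O(\gamma)$. Equation (5) becomes $(2-\tau)^2=2\tau-3+O(\gamma)$. Hence $\tau\to3-\sqrt2$ as $\gamma\to0$. The light and heavy totals are
$$-\log(M's'^2)=(10+o(1))\gamma,\qquad-\log(Ms^2)=(13-2\sqrt2+o(1))\gamma.$$
Since $1/6<3-2\sqrt2<1$, part (b) follows. ∎

### C.2 Amplification

Let $\delta$ be a sufficiently small absolute constant times $\varepsilon$, and set
$$L=\lceil K^2T/\delta\rceil,\qquad k=\lceil L/\delta\rceil,\qquad\gamma=\frac{\delta}{Kk}.$$
Take $\Delta$ from Lemma 4, so that $\delta/6\le Kk\Delta\le\delta$.

For each *index* $i=1,\dots,L$, create a copy $H_i$ of the gadget, a set $A_i$ of $k$ nodes, and a set $B_i$ of $K$ nodes. For all $i\ne i'$, add edges of probability one

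- from every node of $B_i$ to every node of $A_{i'}$;
- from every node of $A_i$ to every node of $H_{i'}$.

There are $n_0=L(9+k+K)$ inner nodes. Add $N=\lceil2n_0/(\delta k\Delta)\rceil$ targets. Then $n\le2N=O(K^5T^2/\delta^5)$.

In the *baseline* charges, all gadgets are light and every other inner node has charge $\Delta/n_0$. Model $j\in\{1,\dots,L\}$ modifies the baseline in three ways:

- $H_j$ becomes heavy, which adds $\Delta$ to its total charge;
- each node of $A_j$ receives extra charge $\Delta$;
- each node of $B_j$ receives extra charge $k\Delta$.

All $L$ models have the same edges of positive probability.

**The reachabilities do not depend on $j$.** This is clear unless the source $u$ is an inner node and the destination is a target. In that case we use (4).

- A node of $H_i$ reaches inner nodes only in $H_i$, so Lemma 4(a) applies.
- A node of $A_i$ reaches itself and all gadgets other than $H_i$. The extra charge reached is $\Delta$. It is the node's own if $i=j$, and it lies in $H_j$ otherwise.
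- A node of $B_i$ reaches itself, all $A_{i'}$ with $i'\ne i$, and, since $L\ge3$, all gadgets. The extra charge reached is $\Delta+k\Delta$. The second term is the node's own if $i=j$, and it lies in $A_j$ otherwise.

**Good seed sets must meet $B_j$.** Let $F_j$ be the spread in model $j$. Seeding $B_j$ reaches charge at least $Kk\Delta$, so
$$F_j^*\ge N(1-e^{-Kk\Delta})\ge(1-\delta)\,K\cdot Nk\Delta\ge\frac{\delta n}{24}.\tag{6}$$
Apart from the extra charge on $B_j$, the total charge in the network is at most
$$k\Delta+66L\Delta+\Delta\le(1+67\delta)\,k\Delta.$$
Inner nodes and seeded targets contribute at most $n_0+K\le\delta Nk\Delta$ to the spread. Using $1-e^{-x}\le x$, every feasible $S$ satisfies
$$F_j(S)\le Nk\Delta\,\big(1+68\delta+|S\cap B_j|\big).\tag{7}$$

### C.3 The Feedback Does Not Reveal the Index

Say that $S$ *touches* $i$ if it meets $H_i\cup A_i\cup B_i$. We claim that the law of the feedback for $S$ is the same in all models $j$ that $S$ does not touch.

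A seeded target reaches only itself, so consider the inner seeds. The live edges between inner nodes have the same law in all models; condition on them. The targets are then independent. For a set $S'$ of inner seeds, a given target is reached by none of them with probability $e^{-J(R(S'))}$. By inclusion–exclusion, these numbers determine the law of the set of seeds that reach the target. If $j$ is untouched, the extra charge in $R(S')$ is
$$\Delta\cdot\mathbf 1\Big\{S'\text{ meets }\bigcup_i(A_i\cup B_i)\Big\}+k\Delta\cdot\mathbf 1\Big\{S'\text{ meets }\bigcup_iB_i\Big\}.$$
This does not depend on $j$, which proves the claim. Denote the common law by $Q_S$. It is defined for every feasible $S$ because $L>K$.

Run the agent for $T$ rounds with simulated feedback drawn from $Q_{S_t}$. This run touches at most $KT$ indices. For each $j$, it can be coupled with the run in model $j$ so that their seed sets agree up to and including the first one that touches $j$. Hence
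$$\frac1L\sum_{j=1}^L\mathbb P_j(\text{index }j\text{ is ever touched})\le\frac{KT}{L}\le\frac\delta K.$$
Choose $j$ for which this probability is at most $\delta/K$. Then $\mathbb E_j|S_t\cap B_j|\le\delta$ for all $t$. By (6) and (7),
$$\mathbb E_j\sum_{t=1}^TF_j(S_t)\le\frac{1+69\delta}{(1-\delta)K}\,TF_j^*\le\frac{1+\varepsilon}{K}\,TF_j^*.\qquad∎$$

## D Proof of Theorem 3

### D.1 Rounding

We keep the notation $Z_v$ of Appendix A.

**Lemma 5.** *In an LT model, let $\mu\ge0$ satisfy $\sum_u\mu_u\le K$ and $\phi_\mu\le a$ everywhere. Put $W=\sum_v\mathbb E[1-e^{-Z_v}]$. Then*
$$\sum_v\phi_\mu(v)\le(1+a)\,W.$$
*Moreover, $K-1$ independent draws from $\mu/K$ have expected spread at least $(1-1/K)\,W$.*

*Proof.* Fix $v$ and $r\ge0$. On the event $Z_v>r$, stop at the first node at which the accumulated mass exceeds $r$. Then $Z_v-r$ is at most the mass from that node onwards, the node included. Lemma 1(a) gives
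$$\mathbb E(Z_v-r)_+\le a\,\mathbb P(Z_v>r).$$
Integrating against $e^{-r}\,dr$ on $[0,\infty)$ gives
$$\mathbb E\big[Z_v-(1-e^{-Z_v})\big]\le a\,\mathbb E[1-e^{-Z_v}].$$
Summing over $v$ proves the first claim.

Given the trail of $v$, each draw lands on it with probability $Z_v/K$. So $v$ is influenced with conditional probability at least $1-e^{-(1-1/K)Z_v}$. By concavity, this is at least $(1-1/K)(1-e^{-Z_v})$. ∎

### D.2 Confidence Bounds

We use Theorem 2 and Lemmas 10 and 11 of Abbasi-Yadkori et al. (2011). Suppose that $\|x_t\|_2\le1$ and $\|\theta^*\|_2\le\Theta$, and that $y_t-\langle\theta^*,x_t\rangle$ is $\sigma$-sub-Gaussian given the past and $x_t$. Then, with probability at least $1-\delta$,
$$\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\sigma\sqrt{d\log(1+t/d)+2\log(1/\delta)}+\Theta\qquad\text{for all }t.$$
Moreover, it always holds that $\sum_{t=1}^T\|x_t\|^2_{\Sigma_{t-1}^{-1}}\le2d\log(1+T/d)$.

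The pair $(u_t,v_t)$ does not depend on the diffusion in round $t$. So $y_t$ is conditionally Bernoulli with mean $\langle\theta^*,x_t\rangle$, and we may take $\sigma=1/2$. Let $\mathcal F_t$ be the event that $L_t\le p^*\le U_t$ entrywise. It is determined by the history before round $t$. Taking $\delta=1/(nT)$ and using the Cauchy–Schwarz inequality, it fails with probability at most $1/(nT)$.

Define the widths
$$\omega_t(u)=\max_v\big[U_t(u,v)-L_t(u,v)\big],\qquad\Omega_t=\max_{u\in S_t}\omega_t(u).$$
Step 5 ensures that $\Omega_t\le2c\,\|x_t\|_{\Sigma_{t-1}^{-1}}$. Therefore
$$\sum_{t=1}^T\Omega_t\le2c\sqrt{2dT\log(1+T/d)}.\tag{8}$$

### D.3 Regret in One Round

Fix a history on which $\mathcal F_t$ holds, and let $\mathbb E_t$ denote expectation given this history.

**Submodular models.** By subadditivity, the choice of $a_t$, and monotonicity,
$$\frac{F^*}{K}\le\max_uF(\{u\})\le\sum_vU_t(a_t,v)\le F(\{a_t\})+n\,\omega_t(a_t)\le F(S_t)+n\Omega_t.\tag{9}$$

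**LT models.** Let $\mu$ be the solution found in step 2, and put $\xi=\sum_u\mu_u\,\omega_t(u)$. The constraints give $\phi_\mu\le1+\xi$.

By Theorem 1, the vector $\mu^{S^*}$ has total mass at most $K$ and potential at most one. It is therefore feasible in step 2, and its objective value is at least $F^*/e$. Lemma 5 and $W\le n$ now give
$$\frac{F^*}{e}\le\sum_{u,v}\mu_uU_t(u,v)\le\sum_v\phi_\mu(v)+n\xi\le(2+\xi)W+n\xi\le2W+2n\xi.$$

If $K\ge2$, then $\xi/K$ is the expected width of the first draw, counting an empty draw as zero. So $\xi/K\le\mathbb E_t\Omega_t$. Multiplying the last display by $e(1-1/K)$ and using the second claim of Lemma 5,
$$\Big(1-\frac1K\Big)F^*\le2e\,\mathbb E_tF(S_t)+2e(K-1)\,n\,\mathbb E_t\Omega_t.$$
This also holds trivially for $K=1$. Adding the expectation of (9) gives
$$F^*\le(2e+1)\,\mathbb E_tF(S_t)+2eKn\,\mathbb E_t\Omega_t.\tag{10}$$

**The variant for arbitrary $\mathcal C$.** The pair $(S^*,\mu^{S^*})$ is feasible, so again $F^*/e\le\sum_v\phi_\mu(v)+n\xi$. Now $\mu$ is supported on $S_t$. Hence $\xi\le K\Omega_t$, and Lemma 2 gives $\sum_v\phi_\mu(v)\le(1+\xi)F(S_t)$. Therefore
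$$F^*\le e\,F(S_t)+2eKn\,\Omega_t.\tag{11}$$

### D.4 Concluding the Proof

In each of the three cases, (9), (10) or (11) shows that on $\mathcal F_t$,
$$F^*-\frac1\kappa\,\mathbb E_tF(S_t)\le2eKn\,\mathbb E_t\Omega_t.$$
When $\mathcal F_t$ fails, the left side is at most $n$, so these rounds contribute at most $1$ in total expectation. Summing over $t$ and applying (8) gives (2). ∎
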